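# Cloning in Private: Differentially Private Imitation of Arbitrary Experts in $Q^\pi$-Realizable MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline imitation learning when the demonstrations are sensitive and the learned policy must be differentially private. The expert is unrestricted, and a known class of $N$ functions represents the action values of the environment. For $A$ actions and a fixed discount factor, we show that accuracy $\alpha$ under $(\varepsilon,\delta)$-privacy takes on the order of
$$\frac{\log N}{\alpha^2\varepsilon}\sqrt{\log A\cdot\min\{\log A,\ \log(1/\delta)\}}$$
demonstrations, regardless of the number of states. Our upper and lower bounds agree up to constants for small $\delta\ge 1/A$. For smaller $\delta$, including pure privacy, they agree up to a factor polylogarithmic in $(\log A)/\alpha$. The pure-privacy algorithm does not pay separately for each policy update. It draws a whole sequence of updates from one Gibbs distribution, and we show that no continuation of the sampled sequence improves it much.

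## 1 Introduction

An offline imitation learner receives records of an expert's decisions in a Markov decision process (MDP) and must return a policy that earns about as much of an unobserved reward. The records often concern people, such as the patients of a clinician, and a policy trained on them may disclose them. This paper asks how many demonstrations are needed when the policy must be *differentially private* (Dwork et al., 2006).

The usual analysis of imitation places the expert in or near a small policy class (Foster et al., 2024; Rohatgi et al., 2025), which is hard to justify for human demonstrators. Moulin et al. (2025) removed this condition. They showed that any expert can be matched if a small class contains the action-value functions of the learner's own policies. Their method alternates between a critic, which finds the value function on which the learner lags most, and an actor, which makes an exponential-weights update at every state. We know of no private guarantee in this setting.

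With a single state, the task is the classical one of releasing private synthetic data. Extending that theory to many states meets two obstacles.

- **Composition.** Accuracy $\alpha$ takes about $K=\alpha^{-2}\log A$ updates. Dividing a pure privacy budget among them leads to a sample size of order $\alpha^{-3}$.
- **Generalization.** In synthetic data release the queries are fixed, so fitting the sample is enough. In imitation, each query involves the learned policy itself. A union bound over the $N^K$ possible outputs leads to order $\alpha^{-4}$.

We overcome both obstacles and prove a nearly matching lower bound, as summarized in Table 1. The lower bound shows that the cost of privacy multiplies the leading $\alpha^{-2}$ term, even with two actions. In private hypothesis selection, by contrast, it enters only through a term of order $1/(\alpha\varepsilon)$.

**Table 1.** Sample sizes up to constants, for fixed discount and confidence. Here $R=O\big(1+\log(\alpha^{-1}\log 2A)/\log(2/\varepsilon)\big)$.

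| Result | States | Privacy | Samples |
|---|---|---|---|
| Moulin et al. (2025) | any | none | $\tilde O(\log N\log A/\alpha^4)$ |
| Private multiplicative weights (Hardt and Rothblum, 2010) | one | $(\varepsilon,\delta)$ | $\log N\sqrt{\log A\log(1/\delta)}/(\alpha^2\varepsilon)$ |
| MWEM (Hardt et al., 2012) | one | $(\varepsilon,0)$ | $\log N\log A/(\alpha^3\varepsilon)$ |
| **Theorem 1** | any | $(\varepsilon,\delta)$ | $\log N\sqrt{\log A\log(1/\delta)}/(\alpha^2\varepsilon)$ |
| **Theorem 2** | any | $(\varepsilon,0)$ | $R^3\log(NR)\log A/(\alpha^2\varepsilon)$ |
| **Theorem 3** (lower bound) | many | $(\varepsilon,\delta)$, $\delta\ge0$ | $\log N\sqrt{\log A\min\{\log A,\log(1/\delta)\}}/(\alpha^2\varepsilon)$ |

Appendix A discusses further results for one state.

**Notation.** Logarithms are natural unless a base is shown, and $[k]=\{1,\dots,k\}$. We write $\Delta(\mathcal A)$ for the distributions on $\mathcal A$, $U$ for the uniform one, and $e_a$ for the point mass at $a$. Throughout, $\alpha,\beta\in(0,1)$ and $\varepsilon\in(0,1]$.

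## 2 Preliminaries

**Markov decision processes.** An MDP has a finite but arbitrarily large state space $\mathcal X$, a set $\mathcal A$ of $A\ge2$ actions, an initial distribution, a transition kernel, a reward $r:\mathcal X\times\mathcal A\to[0,1]$ and a discount $\gamma\in[0,1)$. The occupancy measure and normalized return of a policy are
$$\mu^\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi[X_t=x,A_t=a],\qquad J(\pi)=\mathbb E_{\mu^\pi}[r].$$
For a stationary policy $\pi:\mathcal X\to\Delta(\mathcal A)$, let $Q^\pi(x,a)$ be the expected discounted sum of rewards from playing $a$ at $x$ and then following $\pi$. For any function $Q$, write $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$. We use the performance-difference lemma of Kakade and Langford (2002) in the form of Moulin et al. (2025, Lemma 1).

**Lemma 1.** *For a stationary policy $\pi$ and a possibly history-dependent policy $\pi'$,*
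$$J(\pi')-J(\pi)=\mathbb E_{(x,a)\sim\mu^{\pi'}}\big[Q^\pi(x,a)-Q^\pi(x,\pi)\big].$$

**Imitation learning.** The learner receives $n$ independent records $z=(x,a)$ from $\mu=\mu^{\pi_E}$, where the expert $\pi_E$ is arbitrary. It observes no rewards and cannot interact with the MDP. It knows a class $\mathcal Q$ of $N\ge2$ functions $\mathcal X\times\mathcal A\to[0,1]$.

**Assumption 1** ($Q^\pi$-realizability). *For some $\xi\ge0$ and every stationary $\pi$, the function $(1-\gamma)Q^\pi$ is within $\xi$ of the convex hull of $\mathcal Q$ in supremum norm.*

An infinite class can be replaced by a $\xi$-cover. We use the assumption only for the policy that the learner returns.

**Differential privacy.** A learner is $(\varepsilon,\delta)$-private if
$$\mathbb P_D[\pi^{\rm out}\in E]\le e^\varepsilon\,\mathbb P_{D'}[\pi^{\rm out}\in E]+\delta$$
for every event $E$ and all datasets $D,D'$ that differ in one record. Privacy is *pure* when $\delta=0$. Both states and actions are protected, and the entire policy is released.

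If each person contributes a trajectory, one can keep its state-action pair at an independent geometric time. This gives a sample from $\mu$, and the guarantee then protects the whole trajectory.

## 3 Private primal-dual imitation learning

We work with the objective of Swamy et al. (2021) and Moulin et al. (2025). For $z=(x,a)$, let
$$g(\pi,Q;z)=Q(x,a)-Q(x,\pi),\qquad G(\pi,Q)=\mathbb E_{z\sim\mu}\,g(\pi,Q;z),\qquad \operatorname{Gap}(\pi)=\max_{Q\in\mathcal Q}G(\pi,Q).$$

**Proposition 1.** *Under Assumption 1, every stationary $\pi$ satisfies*
$$J(\pi_E)-J(\pi)\le\frac{\operatorname{Gap}(\pi)+2\xi}{1-\gamma}.$$

*Proof.* By Lemma 1, $(1-\gamma)(J(\pi_E)-J(\pi))=G(\pi,(1-\gamma)Q^\pi)$. Replacing the second argument by its approximation in the convex hull changes this by at most $2\xi$. Since $G(\pi,\cdot)$ is linear, its maximum over the hull is $\operatorname{Gap}(\pi)$. ∎

It therefore suffices to make the gap small. Our bounds on the gap hold for every distribution $\mu$ and every class $\mathcal Q$.

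### 3.1 Approximate privacy

In Algorithm 1, each record is scored once, against a policy fixed before that record was read. The critic is sampled using all scores collected so far. Each record then has little influence on the critic, and no union bound over policies is needed.

> **Algorithm 1.** Set $K=\lceil2\alpha^{-2}\log A\rceil$, $\zeta=\sqrt{8\log A/K}$ and $\eta=\varepsilon/\big(16\sqrt{K\log(1/\delta)}\big)$. Let $\pi_1$ be uniform and $S_0\equiv0$. For $k=1,\dots,K$:
>
> 1. Draw $M_k\sim\mathrm{Poisson}(n/(2K))$. Let $D_k$ be the next $M_k$ unused records, or all remaining records if there are fewer.
> 2. For each $Q\in\mathcal Q$, set $S_k(Q)=S_{k-1}(Q)+\sum_{z\in D_k}g(\pi_k,Q;z)$.
> 3. Draw $Q_k\in\mathcal Q$ with probability proportional to $e^{\eta S_k(Q)}$.
> 4. Set $\pi_{k+1}(a|x)\propto\pi_k(a|x)e^{\zeta Q_k(x,a)}$.
>
> **Output** the statewise average $\pi^{\rm out}=K^{-1}\sum_{k=1}^K\pi_k$.

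**Theorem 1.** *For $0<\delta\le1/e$, Algorithm 1 is $(\varepsilon,\delta)$-private. It achieves $\operatorname{Gap}(\pi^{\rm out})\le\alpha$ with probability at least $1-\beta$ whenever*
$$n\ \ge\ \frac{16\log(3N/\beta)}{\eta\alpha}=O\left(\frac{\log(N/\beta)\sqrt{\log A\log(1/\delta)}}{\alpha^2\varepsilon}\right).$$

The output is represented by $Q_1,\dots,Q_K$. Computing it takes $O(n(K+N)A+KN)$ arithmetic operations and function evaluations.

### 3.2 Pure privacy

For pure privacy we choose many updates at once, according to how well the resulting policy predicts the expert's actions. The prediction loss need not become small, because the expert is arbitrary. We only need that another update cannot reduce it much.

**A bounded cloning loss.** For $p\in\Delta(\mathcal A)$, write $\tilde p=(p+U)/2$. These smoothed distributions form the convex set $\mathcal K=\{p\in\Delta(\mathcal A):p\ge1/(2A)\}$. Define
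$$\ell(\pi;x,a)=-\sum_{a'}\tilde e_a(a')\log\tilde\pi(a'|x)\ \in[0,\log 2A].$$
Let $L(\pi)$ be its mean under $\mu$, and $\hat L(\pi)$ its mean on the dataset in use. Put $B=8+2\log 2A$.

**Words of updates.** For $Q\in\mathcal Q$, define a policy $\pi\cdot Q$ at each state $x$ by
$$q(a)\propto\tilde\pi(a|x)e^{2\alpha Q(x,a)},\qquad q^+=\arg\min_{p\in\mathcal K}\mathrm{KL}(p\|q),\qquad(\pi\cdot Q)(\cdot|x)=2q^+-U.$$
A *word* is a finite string over the alphabet $\mathcal Q\cup\{\,[\,,\,]\,\}$ whose brackets are properly matched. Its length $|w|$ counts all symbols. The empty word $\emptyset$ leaves a policy unchanged, and longer words act by
$$\pi\cdot(wv)=(\pi\cdot w)\cdot v,\qquad \pi\cdot[w]=\tfrac12(\pi+\pi\cdot w).$$
Brackets let us take midpoints, which will control variances in the analysis.

> **Subroutine $\mathrm{Draw}(\pi,D,\lambda)$.** Let $m=|D|$ and $\tau=\varepsilon m/(2B)$. Sample a word $\hat w$ from
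> $$P(w)\propto\exp\big(-\tau(\hat L(\pi\cdot w)+\lambda|w|)\big)$$
> and return $\pi\cdot\hat w$.

The subroutine is well defined for all parameters used below. A single call already fits any given dataset.

**Proposition 2.** *Let $D$ be any dataset of size $m\ge8B\log(4(N+2)/\beta)/(\alpha^2\varepsilon)$, and let $\pi$ be uniform. Then $\mathrm{Draw}(\pi,D,\alpha^2/4)$ is $(\varepsilon,0)$-private. With probability at least $1-\beta$, its output has gap at most $\alpha$ under the empirical distribution of $D$.*

This output may overfit. To control the gap under $\mu$, we repeat the draw a few times on fresh data while slowly raising the price of length.

> **Algorithm 2.** Set
> $$R=\left\lceil\frac{\log(8B/\alpha^2)}{\log(2/\sqrt\varepsilon)}\right\rceil,\qquad\theta=\frac1{2R},\qquad\lambda_j=(1+2\theta)^j\,\frac{\alpha^2}8.$$
> Form disjoint batches $D_1,\dots,D_R$ of $m=\lfloor n/R\rfloor$ records, and let $\pi_0$ be uniform. For $j=1,\dots,R$, set
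> $$\pi_j=\mathrm{Draw}\big(\pi_{j-1},D_j,(1+\theta)\lambda_{j-1}\big).$$
> **Output** $\pi^{\rm out}=\pi_R$.

**Theorem 2.** *Suppose $m\ge51200\,R^2B\log(8R(N+2)/\beta)/(\alpha^2\varepsilon)$. Then Algorithm 2 is $(\varepsilon,0)$-private, and $\operatorname{Gap}(\pi^{\rm out})\le\alpha$ with probability at least $1-\beta$. Thus it suffices to have*
$$n=O\left(\frac{R^3\log(NR/\beta)\log A}{\alpha^2\varepsilon}\right).$$

We always have $R=O(\log(B/\alpha))$, and $R$ is bounded when $\varepsilon\le(\alpha/B)^c$ for a fixed $c>0$. Theorem 2 is a statistical result: we have no polynomial-time implementation of Draw.

### 3.3 A lower bound

The upper bounds hold for all functions in $\mathcal Q$ simultaneously. The lower bound applies even to learners that succeed only in expectation, for each fixed reward. It uses $\gamma=0$, where $Q^\pi=r$, so Assumption 1 holds with $\xi=0$ whenever $r\in\mathcal Q$.

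**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $d=\lfloor\log_2A\rfloor$, and suppose*
$$\alpha\le1/30,\qquad N\ge(d/\alpha^8)^2,\qquad0\le\delta\le(\varepsilon/(2d))^{10}.$$
*There are a state space, an initial distribution and a class $\mathcal Q$ of at most $N$ functions such that, for $\gamma=0$, any $(\varepsilon,\delta)$-private learner with $\mathbb E[J(\pi_E)-J(\pi^{\rm out})]\le\alpha$ for every expert and every $r\in\mathcal Q$ needs*
$$n\ \ge\ c\,\frac{\log N}{\alpha^2\varepsilon}\sqrt{\log A\cdot\min\{\log A,\ \log(1/\delta)\}}.$$

Taking $\beta=\alpha$ in Theorems 1 and 2 gives an expected gap of at most $2\alpha$. In the range of Theorem 3, Theorem 1 is therefore optimal up to constants when $\delta\ge1/A$. Theorem 2 is optimal up to $O(R^3)$ when $\delta<1/A$.

## 4 Analysis

This section states the main lemmas and derives the upper bounds from them. Proofs not given here appear in full in Appendix B.

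### 4.1 Approximate privacy

As in Moulin et al. (2025), we bound the actor's regret separately at each state. The remaining task is to show that the sampled critics do nearly as well as the best fixed critic under $\mu$.

**Lemma 2.** *Run Algorithm 1 with an unlimited supply of independent records from $\mu$. With probability at least $1-2\beta/3$,*
$$\operatorname{Gap}(\pi^{\rm out})\le\frac1K\sum_{k=1}^KG(\pi_k,Q_k)+2\eta+\frac{4\log(3N/\beta)}{\eta n}.$$

*Proof of Theorem 1.* For privacy, condition on the batch sizes, which are independent of the data. Given $Q_1,\dots,Q_{k-1}$, the policies $\pi_1,\dots,\pi_k$ are fixed. Replacing one record then changes each $S_k(Q)$ by at most $2$, so the draw of $Q_k$ is $(4\eta,0)$-private. Since
$$4\eta\sqrt{2K\log(1/\delta)}+4\eta K(e^{4\eta}-1)\le\tfrac{\sqrt2}4\varepsilon+\tfrac18\varepsilon^2\le\varepsilon,$$
Fact 1 shows that the sequence of critics is $(\varepsilon,\delta)$-private. The output is a function of this sequence.

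For accuracy, Fact 2 gives $\sum_kg(\pi_k,Q_k;z)\le\sqrt{K\log A/2}$ for every $z$. The first term in Lemma 2 is therefore at most $\alpha/2$. The second is at most $\alpha/8$ because $K\ge\alpha^{-2}$, and the third is at most $\alpha/4$ by the choice of $n$.

Finally, $\sum_kM_k$ is Poisson with mean $n/2$. By a Chernoff bound, the records run out with probability at most $(e/4)^{n/2}\le e^{-n/6}\le\beta/3$. ∎

### 4.2 Pure privacy

We need two properties of the loss. A positive gap yields an improving update, and a large change in the loss yields an improving midpoint.

**Lemma 3.** *For all policies $\pi,\pi'$, all $Q\in\mathcal Q$ and all records $z$,*
$$\ell(\pi;z)-\ell(\pi\cdot Q;z)\ge\alpha\,g(\pi,Q;z)-\alpha^2/2,\tag{1}$$
$$\big(\ell(\pi;z)-\ell(\pi';z)\big)^2\le B\left(\frac{\ell(\pi;z)+\ell(\pi';z)}2-\ell\Big(\frac{\pi+\pi'}2;z\Big)\right).\tag{2}$$

Fix $\beta_0\in(0,1)$ and let $\Lambda=\log(2(N+2)/\beta_0)$. There are at most $(N+2)^k$ words of length $k$, so
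$$\sum_{w\ne\emptyset}e^{-\Lambda|w|}\le\sum_{k\ge1}(\beta_0/2)^k\le\beta_0.\tag{3}$$

The next lemma takes the place of composition. Its bound (5) charges only for the length of the continuation $v$, however long the sampled word is.

**Lemma 4** (Local optimality). *Fix $\pi$ and suppose $\tau\lambda\ge\Lambda$. Then $\mathrm{Draw}(\pi,D,\lambda)$ is well defined and $(\varepsilon,0)$-private. For every dataset, with probability at least $1-2\beta_0$,*
$$\hat L(\pi)-\hat L(\pi\cdot\hat w)\ge(\lambda-\Lambda/\tau)|\hat w|,\tag{4}$$
$$\hat L(\pi\cdot\hat w)-\hat L(\pi\cdot\hat wv)\le(\lambda+\Lambda/\tau)|v|\quad\text{for every word }v.\tag{5}$$

*Proof.* The normalizer is finite by (3). Replacing a record changes $\hat L$ by at most $B/m$. Each weight, and hence the normalizer, changes by a factor of at most $e^{\varepsilon/2}$. This proves privacy.

A word $w$ that violates (4) is nonempty and satisfies $P(w)\le P(w)/P(\emptyset)<e^{-\Lambda|w|}$. By (3), such words have total probability at most $\beta_0$.

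For (5), fix $v\ne\emptyset$. The map $w\mapsto wv$ is injective, so
$$\mathbb E\left[\frac{P(\hat wv)}{P(\hat w)}\right]=\sum_wP(wv)\le1.$$
If (5) fails for $v$, this ratio exceeds $e^{\Lambda|v|}$. By Markov's inequality, that has probability at most $e^{-\Lambda|v|}$. Summing over $v$ with (3) completes the proof. ∎

*Proof of Proposition 2.* Take $\beta_0=\beta/2$. The sample size ensures $\Lambda/\tau\le\lambda=\alpha^2/4$, so Lemma 4 applies. By (5), appending a single $Q$ reduces $\hat L$ by at most $\alpha^2/2$. Averaging (1) over $D$ shows that the empirical gap is at most $\alpha$. ∎

To pass from the sample to $\mu$, we measure how far a policy is from local optimality in the population:
$$\Gamma_\lambda(\pi)=\sup_w\big\{L(\pi)-L(\pi\cdot w)-\lambda|w|\big\}\ \in[0,B].$$
When this quantity is small, Draw selects a short word whose effect on the loss has small variance. The resulting estimation error is only a fraction of $\Gamma_\lambda(\pi)$, which gives a contraction.

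**Lemma 5** (Contraction). *Fix $\pi$, $\lambda>0$ and $\theta\in(0,1]$. Let $D$ consist of $m\ge1600B\Lambda/(\varepsilon\theta^2\lambda)$ independent records from $\mu$. Then the call $\pi'=\mathrm{Draw}(\pi,D,(1+\theta)\lambda)$ meets the condition of Lemma 4, and with probability at least $1-4\beta_0$,*
$$\Gamma_{(1+2\theta)\lambda}(\pi')\le\frac{\sqrt\varepsilon}2\,\Gamma_\lambda(\pi).$$

*Proof of Theorem 2.* Take $\beta_0=\beta/(4R)$. Since $\theta=1/(2R)$ and $\lambda_j\ge\alpha^2/8$, every stage satisfies the sample-size condition of Lemma 5.

Each record enters at most one call of Draw. That call is $(\varepsilon,0)$-private given the earlier outputs, and the conditional laws of all other calls do not depend on the record. Hence the algorithm is $(\varepsilon,0)$-private.

The batch $D_j$ is independent of $\pi_{j-1}$, so Lemma 5 applies conditionally at every stage. With probability at least $1-\beta$,
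$$\Gamma_{\lambda_R}(\pi_R)\le(\sqrt\varepsilon/2)^RB\le\alpha^2/8.$$
Moreover, $\lambda_R=(1+1/R)^R\alpha^2/8\le e\alpha^2/8$. On this event, (1) gives for every $Q\in\mathcal Q$
$$\alpha G(\pi_R,Q)-\frac{\alpha^2}2\le L(\pi_R)-L(\pi_R\cdot Q)\le\lambda_R+\Gamma_{\lambda_R}(\pi_R)\le\frac{(e+1)\alpha^2}8\le\frac{\alpha^2}2.$$
Thus $\operatorname{Gap}(\pi_R)\le\alpha$. ∎

### 4.3 Lower bound

The hard instance has order $\alpha^{-2}\log N$ states, and its actions are strings of $d$ signs. We choose the rewards so that accuracy $\alpha$ forces the learner to reproduce the expert's mean action, up to a small constant, at a typical state. A fingerprinting argument shows that doing so privately takes order $\varepsilon^{-1}\sqrt{d\min\{d,\log(1/\delta)\}}$ records per state. The complete proof is in Appendix B.4.

## 5 Conclusions

Under $Q^\pi$-realizability, an arbitrary expert can be imitated privately at a cost determined by the value class and the action set, with no dependence on the number of states.

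The bounds on the gap also apply outside sequential decision making. Take $\mathcal A=\{0,1\}$ and the functions $(1\pm c(x)a)/2$, where $c$ ranges over a finite class of $[-1,1]$-valued tests. Theorems 1 and 2 then give private *multiaccurate* predictors in the sense of Hébert-Johnson et al. (2018). Two directions remain open.

**Sharper rates.** We do not know whether the factor $R^3$ in Theorem 2 can be removed for constant $\varepsilon$. Our lower bound uses $\gamma=0$, so it does not determine the optimal dependence on the horizon.

**Efficient pure privacy.** Algorithm 1 runs in time polynomial in $N$, $A$, $n$ and $1/\alpha$. It would be useful to reach the rate of Theorem 2 within a similar running time.

## References

- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- B. Berger. The fourth moment method. *SIAM J. Comput.*, 1997.
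- J. Błasiok, P. Gopalan, L. Hu, A. Kalai and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. 2013.
- M. Bun, G. Kamath, T. Steinke and Z. S. Wu. Private hypothesis selection. *NeurIPS*, 2019.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. 2006.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.
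- J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. Preprint, 2026 (cited from memory).
- D. Foster, A. Block and D. Misra. Is behavior cloning all you need? *NeurIPS*, 2024.
- M. Gaboardi, E. Gallego Arias, J. Hsu, A. Roth and Z. S. Wu. Dual query. *ICML*, 2014.
- T. González, C. Guzmán and C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. *COLT*, 2024.
- M. Hardt. *A Study of Privacy and Fairness in Sensitive Data Analysis*. PhD thesis, 2011.
- M. Hardt, K. Ligett and F. McSherry. A simple and practical algorithm for differentially private data release. *NeurIPS*, 2012.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- Y. He and X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049, 2026.
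- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration. *ICML*, 2018.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- W. S. Lee, P. Bartlett and R. Williamson. The importance of convexity in learning with squared loss. *IEEE Trans. Inf. Theory*, 1998.
- X. Lyu and K. Talwar. Fingerprinting codes meet geometry. *STOC*, 2025.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- A. Moulin, G. Neu and L. Viano. Inverse Q-learning done right: offline imitation learning in $Q^\pi$-realizable MDPs. *NeurIPS*, 2025.
- A. Nikolov and J. Ullman. Open problem: optimal query release for pure differential privacy. DifferentialPrivacy.org, 2021.
- D. Qiao and Y.-X. Wang. Offline reinforcement learning with differential privacy. *NeurIPS*, 2023.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy and D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
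- T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
- G. Swamy, S. Choudhury, J. A. Bagnell and Z. S. Wu. Of moments and matching. *ICML*, 2021.
- L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila and D. Foster. When does on-policy interaction help? arXiv:2607.29617, 2026.

## Appendix A. Additional related works

**Imitation and private reinforcement learning.** Viano et al. (2026) show that realizing only the expert's value function does not suffice for efficient offline imitation. This supports an assumption on the learner's value functions. Qiao and Wang (2023) study private offline reinforcement learning in tabular and linear MDPs, and He and Zhou (2026) study private online learning with general function classes. Both settings provide reward feedback. Bun et al. (2019) privately select a distribution from a given list, which corresponds to having a class that approximates the expert.

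**Query release.** With one state and a class closed under $Q\mapsto1-Q$, Proposition 2 releases synthetic data with error $O(\sqrt{\log N\log A/(\varepsilon m)})$ under pure privacy. This is the rate asked for by Nikolov and Ullman (2021). We recall that Fitzsimons (2026) obtains it by a different mechanism, and we claim no priority for the one-state rate. Applying a query-release theorem to the universe $\mathcal X\times\mathcal A$ would introduce $\log|\mathcal X|$. Matching the means of $\mathcal Q$ would also leave the terms $Q(x,\pi^{\rm out})$ uncontrolled.

**Algorithmic techniques.** Both algorithms use the exponential mechanism (McSherry and Talwar, 2007). Obtaining privacy by sampling from a no-regret player appears in Gaboardi et al. (2014) and González et al. (2024). Błasiok et al. (2024) derive multicalibration from the fact that a slightly larger predictor cannot achieve a much smaller loss. Lemma 4 establishes such a property for a private random draw. The proof of Lemma 5 uses description-length penalties (Barron and Cover, 1991) and variance bounds from convexity (Lee et al., 1998). Its use on successive fresh batches resembles the localization of Feldman et al. (2020).

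**Lower bounds.** Hardt (2011), Bun et al. (2014) and Lyu and Talwar (2025) prove lower bounds for simultaneous query release over a large universe. We follow Bun et al. in combining reconstruction with fingerprinting. We also use the fingerprinting identity of Dwork et al. (2015) and the group-privacy argument of Steinke and Ullman (2016). Theorem 3 adapts these tools to independent demonstrations, any $A\ge2$, and accuracy in expectation for a fixed reward.

## Appendix B. Omitted proofs

### B.1 Proof of Lemma 2 (regret of the critic)

Let $b=n/(2K)$ and $I_k(Q)=S_k(Q)-S_{k-1}(Q)$. Write $\mathbb E_{k-1}$ for expectation given the first $k-1$ rounds, which determine $\pi_k$.

The increment $I_k(Q)$ is a compound Poisson sum of terms in $[-1,1]$. Using $e^t-1\le t+t^2$ for $|t|\le1$, we get for either sign
$$\mathbb E_{k-1}e^{\pm\eta I_k(Q)}=\exp\Big(b\,\mathbb E_{z\sim\mu}\big[e^{\pm\eta g(\pi_k,Q;z)}-1\big]\Big)\le\exp\big(\pm\eta bG(\pi_k,Q)+\eta^2b\big).\tag{6}$$

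Define $W_k=\sum_Qe^{\eta S_k(Q)}$ and
$$Y_k=\frac{W_k}{W_{k-1}}\exp\big(-\eta bG(\pi_k,Q_k)-\eta^2b\big).$$
Given the batch $D_k$, the critic $Q_k$ equals $Q$ with probability $e^{\eta S_k(Q)}/W_k$. Averaging over $Q_k$ first cancels the factor $W_k$, and (6) then gives
$$\mathbb E_{k-1}Y_k=\sum_Q\frac{e^{\eta S_{k-1}(Q)}}{W_{k-1}}\,\mathbb E_{k-1}\exp\big(\eta I_k(Q)-\eta bG(\pi_k,Q)-\eta^2b\big)\le1.$$
Since $W_0=N$, Markov's inequality for $\prod_kY_k$ shows that, with probability at least $1-\beta/3$,
$$\log W_K\le\eta b\sum_kG(\pi_k,Q_k)+\eta^2bK+\log(3N/\beta).$$

Next apply (6) with the negative sign, followed by Markov's inequality and a union bound. With probability at least $1-\beta/3$, every $Q$ satisfies
$$\eta b\sum_kG(\pi_k,Q)\le\eta S_K(Q)+\eta^2bK+\log(3N/\beta).$$
Combine the two bounds using $\eta S_K(Q)\le\log W_K$, and divide by $\eta bK=\eta n/2$. The claim follows because $G(\pi^{\rm out},Q)=K^{-1}\sum_kG(\pi_k,Q)$. ∎

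### B.2 Proof of Lemma 3 (properties of the loss)

Fix $z=(x,a)$, and write $y=\tilde e_a\in\mathcal K$ and $p=\tilde\pi(\cdot|x)$.

For (1), the smoothed version of $(\pi\cdot Q)(\cdot|x)$ is $q^+$. Fact 3 gives $\mathrm{KL}(y\|q^+)\le\mathrm{KL}(y\|q)$. Therefore
$$\ell(\pi;z)-\ell(\pi\cdot Q;z)\ge\sum_{a'}y(a')\log\frac{q(a')}{p(a')}=2\alpha\langle y,Q(x,\cdot)\rangle-\log\sum_{a'}p(a')e^{2\alpha Q(x,a')}.$$
By Hoeffding's lemma, the right side is at least $2\alpha\langle y-p,Q(x,\cdot)\rangle-\alpha^2/2$. Since $y-p=(e_a-\pi(\cdot|x))/2$, this proves (1).

For (2), let $t(a')=\log\big(\tilde\pi'(a'|x)/p(a')\big)$, so that $|t(a')|\le\log2A$. By Jensen's inequality, the left side of (2) is at most $\sum_{a'}y(a')t(a')^2$. The expression in parentheses on the right equals $\sum_{a'}y(a')\log\cosh(t(a')/2)$.

It remains to show that $\log\cosh u\ge u^2/(2+u)$ for $u\ge0$, since this gives $t^2\le(8+2|t|)\log\cosh(t/2)$. Both sides vanish at zero. Their derivatives are $1-2/(e^{2u}+1)$ and $1-4/(2+u)^2$. The first is at least the second because $2e^{2u}+2\ge4+4u+4u^2\ge(2+u)^2$. ∎

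### B.3 Proof of Lemma 5 (contraction)

Write $\Gamma=\Gamma_\lambda(\pi)$ and $\kappa=\sqrt\varepsilon\,\theta/40$. The condition on $m$ gives
$$\frac{B\Lambda}m\le\kappa^2\lambda,\qquad\frac\Lambda\tau=\frac{2B\Lambda}{\varepsilon m}\le\frac{\theta\lambda}2.\tag{7}$$
In particular, Lemma 4 applies with penalty $(1+\theta)\lambda$.

For a word $w$, define its gain, its slack and a variance bound by
$$\Delta(w)=L(\pi)-L(\pi\cdot w),\qquad s(w)=\Gamma+\lambda|w|-\Delta(w),\qquad V(w)=\frac{\Gamma+5\lambda|w|+s(w)}2.$$
Let $\hat\Delta(w)$ be the empirical gain. The definition of $\Gamma$ gives $s(w)\ge0$, and hence $\lambda|w|\le2V(w)/5$.

**Step 1: uniform concentration.** Fix $w\ne\emptyset$ and let $Y=\ell(\pi;z)-\ell(\pi\cdot w;z)$ with $z\sim\mu$. The word $[w]$ has length $|w|+2\le3|w|$, so $\Delta([w])\le\Gamma+3\lambda|w|$. Taking expectations in (2),
$$\mathbb EY^2\le B\big(\Delta([w])-\Delta(w)/2\big)\le B\big(\Gamma+3\lambda|w|-\Delta(w)/2\big)=BV(w).$$
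Also $|Y-\mathbb EY|\le B$. By Bernstein's inequality and (7), with probability at least $1-2e^{-\Lambda|w|}$,
$$|\hat\Delta(w)-\Delta(w)|\le\sqrt{2\kappa^2\lambda|w|V(w)}+\tfrac23\kappa^2\lambda|w|\le\kappa V(w)\Big(\sqrt{\tfrac45}+\tfrac{4\kappa}{15}\Big).$$
The last factor is less than one. By (3), with probability at least $1-2\beta_0$,
$$|\hat\Delta(w)-\Delta(w)|\le\kappa V(w)\quad\text{for every word }w,\tag{8}$$
the empty word being trivial.

By Lemma 4 and (7), with probability at least $1-2\beta_0$ we also have
$$\hat\Delta(\hat w)\ge(1+\tfrac\theta2)\lambda|\hat w|,\qquad\hat\Delta(\hat wv)-\hat\Delta(\hat w)\le(1+\tfrac{3\theta}2)\lambda|v|\quad\text{for all }v.\tag{9}$$
From now on, assume that (8) and (9) hold.

**Step 2: the sampled word is short.** Combining the first part of (9) with (8),
$$(1+\tfrac\theta2)\lambda|\hat w|\le\Gamma+\lambda|\hat w|-s(\hat w)+\tfrac\kappa2\big(\Gamma+5\lambda|\hat w|+s(\hat w)\big).$$
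This rearranges to
$$\frac{\theta-5\kappa}2\,\lambda|\hat w|+\Big(1-\frac\kappa2\Big)s(\hat w)\le\Big(1+\frac\kappa2\Big)\Gamma.$$
Since $\kappa\le\theta/40$, we obtain $\lambda|\hat w|\le3\Gamma/\theta$ and $s(\hat w)\le2\Gamma$. Consequently $V(\hat w)\le9\Gamma/\theta$.

**Step 3: no continuation gains much.** Fix a word $v$ and let
$$F=L(\pi')-L(\pi'\cdot v)=\Delta(\hat wv)-\Delta(\hat w).$$
We claim that $F\le(1+2\theta)\lambda|v|+\sqrt\varepsilon\,\Gamma/2$. This is immediate if $F\le\lambda|v|$.

Otherwise, $s(\hat wv)=s(\hat w)+\lambda|v|-F\le s(\hat w)$, and so $V(\hat wv)\le V(\hat w)+\frac52\lambda|v|$. Applying (8) to both $\hat w$ and $\hat wv$, together with the second part of (9), gives
$$F\le\Big(1+\frac{3\theta}2+\frac{5\kappa}2\Big)\lambda|v|+\frac{18\kappa}\theta\,\Gamma\le(1+2\theta)\lambda|v|+\frac{\sqrt\varepsilon}2\,\Gamma.$$
Taking the supremum over $v$ proves the lemma. ∎

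### B.4 Proof of Theorem 3 (lower bound)

**The instance.** Label the actions by vectors in $\{\pm1\}^d$ so that every vector is used. The expert will use one fixed action for each label. Let $h$ be the largest power of two not exceeding $1/(432\alpha^2)$, so $h\ge2$. Let $k=\lfloor\frac12\log_2N\rfloor$.

The states are the pairs $(j,t)\in[k]\times\mathbb F_h$, where $\mathbb F_h$ is the field with $h$ elements. The initial distribution is uniform. The number of states is $M=kh=\Omega(\alpha^{-2}\log N)$.

Fix a map $\chi:\mathbb F_h\to\{\pm1\}$ that takes each value equally often. Let $\mathcal V$ be the list of the $h^4$ vectors $(\chi(\phi(t)))_{t\in\mathbb F_h}$, where $\phi$ ranges over polynomials of degree at most three. The class $\mathcal Q$ consists of the rewards
$$r_{\sigma,v,l}\big((j,t),a\big)=\frac{1+\sigma_jv(t)a_l}2,\qquad\sigma\in\{\pm1\}^k,\quad v\in\mathcal V,\quad l\in[d].$$
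Its size is at most $2^kh^4d\le\sqrt N\cdot d/\alpha^8\le N$.

**Step 1: accuracy forces reconstruction.** Let $f_x\in[-1,1]^d$ be the mean label under $\pi^{\rm out}(\cdot|x)$. Fix an expert, and define the bias
$$b_l(x)=\mathbb E_{a\sim\pi_E(\cdot|x)}[a_l]-\mathbb E[f_{x,l}].$$
The learner does not see rewards, so this bias does not depend on the reward. Applying the accuracy guarantee with the worst choice of $\sigma$ gives, for every $v$ and $l$,
$$\sum_{j=1}^k|\langle v,b_l(j,\cdot)\rangle|\le2\alpha M.$$

A uniformly random $v\in\mathcal V$ has four-wise independent unbiased signs. For any vector $b$, the variable $Y=\langle v,b\rangle$ thus satisfies $\mathbb EY^2=\|b\|_2^2$ and $\mathbb EY^4\le3\|b\|_2^4$. Hölder's inequality gives the fourth-moment bound (Berger, 1997)
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\|b\|_1}{\sqrt{3h}}.$$
Averaging over $v$, we conclude that for every expert and every $l$,
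$$\frac1M\sum_x|b_l(x)|\le2\alpha\sqrt{3h}\le\frac16.\tag{10}$$

**Step 2: reconstruction forces correlation.** Fix an integer $q\ge1$ and draw an expert as follows. Independently for each state $x$, draw $p_x$ uniformly from $[-1,1]^d$. Then draw $q$ independent rows $y_{x,1},\dots,y_{x,q}\in\{\pm1\}^d$, each with independent coordinates and mean $p_x$. At state $x$, the expert plays a uniformly chosen row.

Fix $x$ and $l$, and abbreviate $p=p_{x,l}$ and $y_i=y_{x,i,l}$. Let $\bar y$ be the average of the $y_i$. Let $\psi$ be the conditional expectation of $f_{x,l}$ given all rows, so that $b_l(x)=\bar y-\psi$. Put $\Psi(p)=\mathbb E[\psi\mid p]$.

Differentiating the product law of $y_1,\dots,y_q$ gives
$$(1-p^2)\Psi'(p)=\mathbb E\Big[\psi\sum_i(y_i-p)\,\Big|\,p\Big].$$
Integrating by parts and using $\mathbb E[p\bar y]=1/3$, we get
$$\mathbb E\Big[f_{x,l}\sum_i(y_i-p)\Big]=2\,\mathbb E[p\psi]\ge\frac23-2\,\mathbb E|b_l(x)|.$$
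By (10), the sum of these quantities over $x$ and $l$ is at least $Md/3$. Hence there is a fixed pair $(x,i)$ for which
$$T=\langle f_x,\,y_{x,i}-p_x\rangle\quad\text{satisfies}\quad\mathbb ET\ge\frac d{3q}.\tag{11}$$
Note that $|T|\le2d$.

**Step 3: privacy limits correlation.** Generate the dataset by drawing $n$ independent uniform pairs of a state and a row index. Let $C$ count the occurrences of $(x,i)$, so $C$ is binomial with mean $n/(Mq)$.

Replace these $C$ records by a fixed dummy record and run the learner again. Call the resulting mean label $f'_x$, and let $T'=\langle f'_x,y_{x,i}-p_x\rangle$. Given $p_x$, the row $y_{x,i}$ is independent of $f'_x$. Therefore $\mathbb ET'=0$, and Hoeffding's inequality gives
$$\mathbb P[T'>t]\le e^{-t^2/(2d)}.\tag{12}$$

*Case $d<1200$.* Take $q=1$. Replacing one record changes the output law by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. Thus
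$$\frac d3\le\mathbb ET-\mathbb ET'\le4d\cdot2\varepsilon\,\mathbb EC.$$
This gives $n\ge M/(24\varepsilon)$, which proves the theorem for bounded $d$.

*Case $d\ge1200$.* Set
$$u=\min\Big\{\frac{\log(1/\delta)}4,\ \frac d{144}\Big\},\qquad q=\Big\lfloor\sqrt{\frac d{144u}}\Big\rfloor\ge1,$$
with $\log(1/0)=\infty$. The assumptions on $d$ and $\delta$ give $2^u>3\sqrt d$ for either value of the minimum. In particular $u>1$, so $2^u>36q$.

Let $t=d/(6q)$. Since $\mathbb ET\le t+2d\,\mathbb P[T>t]$, inequality (11) gives
$$\mathbb P[T>t]\ge\frac1{12q}.\tag{13}$$

Suppose that $n\le Mqu/(6\varepsilon)$. Then $u/\varepsilon\ge6\,\mathbb EC$, and Fact 4 gives $\mathbb P[C>u/\varepsilon]\le2^{-u}$. On the event $C\le u/\varepsilon$, apply group privacy conditionally on the means, the rows and the sampled indices. This yields
$$\mathbb P[T>t]\le2^{-u}+e^u\,\mathbb P[T'>t]+\frac u\varepsilon e^u\delta.$$
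By (12), the second term is at most $e^{u-d/(72q^2)}\le e^{-u}$. Since $\delta^{1/4}\le\varepsilon$ and $\delta^{3/4}\le e^{-3u}$, the third is at most $ue^{-2u}\le e^{-u}$. The total is at most $3\cdot2^{-u}<1/(12q)$, which contradicts (13).

Therefore
$$n>\frac{Mqu}{6\varepsilon}\ge\frac{M\sqrt{du}}{144\,\varepsilon}.$$
Substituting $M=\Omega(\alpha^{-2}\log N)$ and the values of $d$ and $u$ completes the proof. ∎

## Appendix C. Technical tools

**Fact 1** (Composition and group privacy; see Dwork and Roth, 2014). An adaptive composition of $K$ mechanisms, each $(\varepsilon_0,0)$-private, is $(\varepsilon',\delta)$-private for
$$\varepsilon'=\varepsilon_0\sqrt{2K\log(1/\delta)}+K\varepsilon_0(e^{\varepsilon_0}-1).$$
If a mechanism is $(\varepsilon,\delta)$-private and $D,D'$ differ in at most $k$ records, then $\mathbb P_D[E]\le e^{k\varepsilon}\mathbb P_{D'}[E]+ke^{k\varepsilon}\delta$ for every event $E$.

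**Fact 2** (Exponential weights; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $v_1,\dots,v_K\in[0,1]^A$. If $p_1$ is uniform and $p_{k+1}(a)\propto p_k(a)e^{\zeta v_k(a)}$, then for every $a$,
$$\sum_k\big(v_k(a)-\langle p_k,v_k\rangle\big)\le\frac{\log A}\zeta+\frac{\zeta K}8.$$

**Fact 3** (Pythagorean inequality; Cesa-Bianchi and Lugosi, 2006, Lemma 11.3). Let $q$ have full support, and let $q^+$ minimize $\mathrm{KL}(\cdot\|q)$ over a closed convex set $\mathcal K\subseteq\Delta(\mathcal A)$. Then every $y\in\mathcal K$ satisfies $\mathrm{KL}(y\|q)\ge\mathrm{KL}(y\|q^+)+\mathrm{KL}(q^+\|q)$.

**Fact 4** (Concentration; see Boucheron et al., 2013, Chapter 2).

- *Hoeffding.* If $Y$ takes values in an interval of length $c$, then $\log\mathbb Ee^{t(Y-\mathbb EY)}\le t^2c^2/8$. A sum of $d$ independent centered variables of this kind exceeds $t>0$ with probability at most $e^{-2t^2/(dc^2)}$.
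- *Bernstein.* Suppose $|Y-\mathbb EY|\le c$ and $\operatorname{Var}Y\le V$. The mean of $m$ independent copies of $Y$ is within $\sqrt{2Vt/m}+2ct/(3m)$ of $\mathbb EY$ with probability at least $1-2e^{-t}$.
- *Chernoff.* If $C$ is binomial and $t\ge6\,\mathbb EC$, then $\mathbb P[C\ge t]\le2^{-t}$.
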